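# A Short Proof of Finite Termination for a Corrected Cutting Plane and Level Bundle Method with Inexact Data

Claude

*Autonomous unpublished manuscript*

Shen, Li, and Pang stated that their bundle method for nonsmooth nonconvex minimization with inexact data stops, for all positive tolerances, at an approximately stationary point. This is false as printed: with any positive error bound, the method can cycle on $1+|x|$. We correct three of its rules and give a short proof of the stated conclusion for the corrected method, for all positive tolerances and any bound on the errors in function values. We assume a nonnegative locally Lipschitz objective, the authors' semismoothness condition, and locally bounded approximate subgradients. No compact level set is needed. The level test must not cycle, and the optimality gap stop, which does not certify stationarity, is made optional. The same proof covers the original rules when the initial level set is compact, the errors are small, and the line search point is suitably chosen.

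## 1. Introduction

The cutting plane method [1, 2] was designed for convex functions. Fuduli, Gaudioso, and Giallombardo [3] extended it to nonconvex functions by keeping a lower and an upper polyhedral model. Shen, Li, and Pang [4] added a level constraint and an inexact oracle. Their main result [4, Theorem 8] asserts finite termination at an approximately stationary point. Its proof uses the dual subproblem and a chain of lemmas, several steps of which are referred to [3]. We know of no other proof or correction.

That theorem cannot be proved for the algorithm as printed, because Examples 7 and 8 below refute it. We therefore prove its conclusion for a corrected algorithm (Theorem 5), with no restriction on the positive tolerances or on the error bound. We drop the compactness assumption of [4] and make explicit a boundedness assumption on the subgradients. As in [4], endless repetition of the level test is excluded, and stopping on the optimality gap is a separate outcome. The proof uses two lemmas of a few lines each. It needs no dual problem, no monotonicity in the proximity parameter, and no convergence of the optimal values of the subproblems.

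The ingredients have known origins. The division into serious steps, resets, and null steps follows [3, 4]. Null steps are handled by the compactness argument of [1, 2], a form of which is also used in [3]. The alternative between descent and a useful new subgradient goes back to Goldstein [5] and Mifflin [6], and our cuts satisfy the usual null step condition [7]. Summing step lengths in order to avoid compact level sets is a device used by Kiwiel [8].

Short termination proofs for other methods, with exact values, are given in [9, 10]. Other methods for inexact nonconvex problems are studied in [11–13]. None of these results is needed here. We remove the effect of noise by one observation: if the line search finds no useful subgradient, then some admissible approximation of the function value at the trial point passes the descent test.

Section 2 sets up the model and Section 3 states the algorithm. Section 4 proves termination and then examines the original rules. Section 5 concludes.

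## 2. The Model

Let $f:\mathbb R^n\to[0,\infty)$ be locally Lipschitz, with Clarke subdifferential $\partial f$ and Goldstein subdifferential $\partial^G_a f(y)=\operatorname{conv}\{\partial f(z)\mid \|z-y\|\le a\}$. At each point $y$ an oracle returns $f_y$ and $g_y$ with

$$|f_y-f(y)|\le\eta,\qquad g_y\in\partial^G_{\eta^g_y}f(y), \tag{1}$$

where $\eta,\eta^g_y\ge0$. Given $\varepsilon,\delta>0$, the goal of [4] is to find a point $x$ and a vector $g^*$ such that

$$\|g^*\|\le\delta,\qquad g^*\in\operatorname{conv}\{\partial^G_{\eta^g_y}f(y)\mid\|y-x\|\le\varepsilon\}. \tag{2}$$

The method keeps a center $x$, a recorded value $F$ for that center, and a finite bundle. A bundle element consists of a point $y_i$, the vector $g_i=g_{y_i}$, and a real offset $\beta_i$. It defines the cut $\ell_i(d)=g_i^Td-\beta_i$. Offsets are computed from

$$\beta(y)=F-f_y-g_y^T(x-y)+2\eta, \tag{3}$$

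which is $\alpha+2\eta$ in the notation of [4]. However, we always keep the center itself in the bundle with offset $0$.

Put $I^+=\{i\mid\beta_i\ge0\}$ and $I^-=\{i\mid\beta_i<0\}$. For $u>0$ and a level $l\in[0,\infty]$, the subproblem $QP(u)$ is

$$\min_{v,d}\ uv+\tfrac12\|d\|^2\quad\text{s.t.}\quad v\ge\ell_i(d)\ \ (i\in I^+),\qquad v\le\ell_i(d)\ \ (i\in I^-),\qquad v\le l. \tag{4}$$

The point $(0,0)$ is feasible, and the center's cut makes the objective coercive on the feasible set. So a solution exists, and it is unique by strict convexity in $d$.

**Lemma 1.** *The solution $(v,d)$ of $QP(u)$ has the following properties:*

(i) $\|d\|^2\le-uv\le u\|g_x\|\,\|d\|$;

(ii) *if $I^-=\emptyset$, then $-d/u\in\operatorname{conv}\{g_i\mid i\in I^+\}$.*

*Proof.* (i) The points $(sv,sd)$, $0\le s\le1$, are feasible. Hence the derivative of the objective in $s$ at $s=1$, namely $uv+\|d\|^2$, is nonpositive. The second inequality follows from the center's cut $v\ge g_x^Td$.

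(ii) By (i), the solution for $l=\infty$ has $v\le0$, so the level constraint can be dropped. Thus $d$ minimizes $u\max_i\ell_i(d)+\frac12\|d\|^2$, and (ii) is the optimality condition. □

## 3. Algorithm

The steps are numbered as in [4, Algorithm 3].

**Algorithm 2.**

*Step 0 (initialization).* Choose $\varepsilon,\delta>0$, $\mathrm{Tol}\ge0$, $0<m<\rho<1$, $r,m_l\in(0,1)$, $R>1$, and $f^{\rm low}\in[0,\inf f]$. Set $x=x_0$ and $F=f_{x_0}$. The bundle contains only the center.

*Step 1 (first stopping test).* If $\|g_x\|\le\delta$, stop with $g^*=g_x$. Otherwise set

$$u_{\min}=\frac{r\varepsilon}{2\|g_x\|},\qquad u_{\max}=Ru_{\min},\qquad\theta=r\delta u_{\min}. \tag{5}$$

*Step 2 (gap test).* Put $\Delta=F-f^{\rm low}$. If $\Delta\le\mathrm{Tol}$, either stop (the *gap exit*), or set $l=\infty$ and go to Step 4.

*Step 3 (level test).* Put $l=f^{\rm low}+m_l\Delta$. If $\{z\mid f_{y_i}+g_i^T(z-y_i)\le l\text{ for all }i\}$ is detected to be empty, set $f^{\rm low}=l$ and return to Step 2.

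*Step 4 (direction).* Choose any $u\in[u_{\min},u_{\max}]$ and solve $QP(u)$. If $\|d\|>\theta$, go to Step 6.

*Step 5 (reset).* Delete the elements of $I^-$ and all elements with $\|y_i-x\|>\varepsilon$. Let $g^*$ be the shortest vector in $\operatorname{conv}\{g_i\mid i\in I^+\}$. If $\|g^*\|\le\delta$, stop. Otherwise replace $u_{\max}$ by $u_{\max}-r(u_{\max}-u_{\min})$ and go to Step 4.

*Step 6 (trial point).* Call the oracle at $y=x+d$.

*Step 7 (insertion).*

(a) If $\beta(y)<0$ and $\|d\|>\varepsilon$, insert $y$ with offset $\beta(y)$ and replace $u$ by $u-r(u-u_{\min})$.

(b) Otherwise search for $t\in(0,1]$, trying $t=1$ first, such that $z=x+td$ passes the slope test

$$g_z^Td\ge\rho v. \tag{6}$$

If there is no such $t$, the search *fails*. If there is one, insert $z$ into $I^+$ with offset

$$\min\{\max\{\beta(z),0\},\ g_z^Td-\rho v\}. \tag{7}$$

*Step 8 (descent test).* If $\|d\|\le\theta$, go to Step 5. If $f_y\le F+mv$, or if the search has just failed, make a *serious step*: replace $x$ by $y$ and $F$ by $\min\{f_y,F+mv\}$, take any finite bundle containing the new center with offset $0$, and go to Step 1.

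*Step 9 (null step).* Solve $QP(u)$ and go to Step 6.

The following comments describe the relation to [4].

(a) Three points of [4] need interpretation. The branch from Step 4 to Step 6 is missing there, so that Step 6 is literally unreachable. We let Step 5 empty $I^-$, as the proof of [4, Lemma 7] presumes. Finally, a search that has no solution inserts nothing.

(b) Three rules are really changed. By the *original rules* we mean the method with the readings in (a) and with the following choices, which are those of [4].

- The center has offset $2\eta$.
- The slope test is $g_z^Td\ge\rho v-2\eta$, and the stored offset is $\max\{\beta(z),0\}$.
- Only the test $f_y\le F+mv$ produces a serious step, so that always $F=f_x$.

(c) The purpose of (7) is that every cut $\ell$ inserted at Step 7(b) satisfies

$$\ell(d)\ge\rho v. \tag{8}$$

(d) The gap exit is compulsory in [4]. It cannot imply (2), since for large $\mathrm{Tol}$ it accepts any starting point. We therefore allow it to be declined.

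(e) Step 4 includes the rule of [4], which takes the least $u$ for which the descent test fails, if there is one, and $u_{\max}$ otherwise. One may also raise $f^{\rm low}$ and $l$ at Step 8, as in [4], because the analysis uses only $l\ge0$.

## 4. Convergence Analysis

Consider the following assumptions:

(A1) the set $S_0=\{y\mid f_y\le f_{x_0}\}$ is compact;

(A2) for all $x,d\in\mathbb R^n$, the directional derivative $f'(x;d)$ exists and equals $\lim_{t\downarrow0}g_{x+td}^Td$;

(A3) the map $y\mapsto g_y$ is bounded on bounded sets;

(A4) either $\mathrm{Tol}>0$, or Step 3 detects an empty set only finitely often.

*Remark 3.* Assumptions (A1) and (A2) are those of [4], and we use (A1) only in Proposition 9. Assumption (A3) holds if the radii $\eta_y^g$ are bounded on bounded sets, or if $f$ is globally Lipschitz. It is not listed in [4], but the proof of Theorem 8 there bounds the approximate subgradients at the centers by a Lipschitz constant, which requires a hypothesis of this kind. Assumption (A4) is weaker than the standing assumption for that theorem, namely that the sets in Step 3 are nonempty.

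**Lemma 4.** *Under (A2), Algorithm 2 maintains $|F-f(x)|\le\eta$. In particular, $F\ge-\eta$.*

*Proof.* By (1), the claim holds whenever $F$ is set to an oracle value. In the only other case, the search has failed and the new value is $F+mv<f_y\le f(y)+\eta$. Then $g_{x+td}^Td<\rho v$ for all $t\in(0,1]$, so (A2) gives $f'(x+sd;d)\le\rho v$ for all $s\in[0,1)$. Since $f$ is Lipschitz on the segment, we may integrate. Using induction and $v\le0$, we obtain

$$f(y)\le f(x)+\rho v\le(F+mv)+\eta.\qquad\square$$

**Theorem 5.** *Assume (A2)–(A4). For all $\varepsilon>0$, $\delta>0$, and $\eta\ge0$, Algorithm 2 stops after finitely many steps. Unless it takes the optional gap exit, it stops with $x$ and $g^*$ satisfying (2).*

*Proof.* A stop at Step 1 or Step 5 gives (2) by construction. The loop between Steps 2 and 3 is finite by (A4), since each return multiplies $\Delta$ by $1-m_l$.

Suppose that the algorithm never stops. We always have $u_{\min}\le u\le Ru_{\min}$. With $\kappa=r\delta/R$, Lemma 1(i) and (5) therefore give

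$$\|d\|\le r\varepsilon\,u/u_{\min}, \tag{9}$$

$$-v\ge\|d\|^2/u\ge\kappa\|d\|\quad\text{whenever }\|d\|>\theta. \tag{10}$$

*Serious steps.* By (10), a serious step lowers $F$ by at least $m\kappa\|d\|$. Since $F\ge-\eta$, these steps have finite total length. The centers are thus bounded, so $\theta$ is bounded away from zero by (A3) and (5). Each serious step is longer than $\theta$, so there are only finitely many. From now on, $x$ is the last center.

*Resets.* Each reset multiplies $u_{\max}-u_{\min}$ by $1-r$. If there were infinitely many, one of them would leave $u_{\max}\le u_{\min}/r$. Afterwards $\|d\|\le\varepsilon$ by (9), so $I^-$ stays empty and the next visit to Step 5 deletes nothing. That visit is caused by a direction with $\|d\|\le\theta$. Lemma 1(ii) then gives $\|g^*\|\le\theta/u_{\min}<\delta$, and the algorithm stops. Hence there are only finitely many resets.

*Null steps.* Eventually, then, the algorithm stays in Steps 6–9, with $\|d\|>\theta$ and no deletions. Step 7(a) requires $u>u_{\min}/r$ by (9), and it multiplies $u-u_{\min}$ by $1-r$, so it occurs only finitely often. Thus every sufficiently late solution $(v_j,d_j)$ adds to $I^+$ a cut $\ell_j$ satisfying (8). By (9) and (A3), these cuts have a common Lipschitz constant $L$. For $k>j$, feasibility gives

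$$v_k\ge\ell_j(d_k)\ge\rho v_j-L\|d_k-d_j\|.$$

The sequence $(v_j,d_j)$ is bounded by (9), (10), and the center's cut. Let $j<k$ tend to infinity along a subsequence converging to $(\bar v,\bar d)$. Then $\bar v\ge\rho\bar v$, so $\bar v\ge0$. But (10) gives $\bar v\le-\kappa\theta<0$, a contradiction. □

As in [4], the line search counts as a single step. Ours must also recognize failure, which a finite sample cannot do. The next result shows that ordinary oracle calls nevertheless suffice.

**Corollary 6.** *Under (A2) and (A3), a pair satisfying (2) can be found deterministically with finitely many oracle calls, for all $\varepsilon,\delta>0$ and $\eta\ge0$.*

*Proof.* Take $\mathrm{Tol}>0$, always decline the gap exit, choose $u=u_{\max}$ at Step 4, and keep only the center after a serious step. Enumerate the rationals in $(0,1]$ as $t_1=1,t_2,\dots$. Let each search return the first of them that satisfies (6), and fail if none does. The proof of Lemma 4 needs only a dense set of $t$, so this ideal run is finite by Theorem 5.

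Now, for $N=1,2,\dots$, run at most $N$ steps from $x_0$, declaring a search failed if $t_1,\dots,t_N$ all violate (6). Any stop at Step 1 or Step 5 gives (2). For large $N$, the truncated run coincides with the ideal run, so such a stop occurs. □

We claim no bound on the number of calls. For deterministic methods that receive no function values, no uniform bound exists [14].

We now turn to the original rules. Both examples below use exact subgradients and satisfy (A1)–(A4). In both, Step 3 is visited once, with a single nonconstant affine function, so its set is nonempty.

**Example 7 (cycling for every $\eta>0$).** On $\mathbb R$, let $f(y)=1+|y|$ and $f_y=f(y)-\eta$. Take

$$\delta<1,\qquad \varepsilon<\frac{4m\eta}{(1-m)r},\qquad x_0>\varepsilon+\eta+\mathrm{Tol}.$$

Steps 1 and 2 do not stop. The only cut is $v\ge d-2\eta$. For $u=u_{\min}=r\varepsilon/2$, the solution is $d=-u$, $v=-u-2\eta$, and $|d|>\theta$. The bound on $\varepsilon$ gives

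$$f_y-F=-u>mv.$$

So the descent test fails, and the rule of [4] selects this $u$. The trial point has $\beta(y)=2\eta$ and passes the slope test. The inserted cut is again $v\ge d-2\eta$. The subproblem is unchanged, and Steps 6–9 repeat forever.

**Example 8 (cycling for $\eta=0$ with an unrestricted choice of $t$).** Let $f$ be positive, coercive, and piecewise linear on $\mathbb R$, with $f(0)=f(1)=3$, slope $-1$ near $0$ and near $1$, and $f=2$ near $1/2$. Take $x_0=0$, $\varepsilon=4$, $r=1/2$, $\delta<1$, $\mathrm{Tol}<1$, and $f^{\rm low}=0$.

Then $u=u_{\min}=1$ gives $(v,d)=(-1,1)$, and the descent test fails. The slope test rejects $t=1$ and accepts $t=1/2$. The resulting cut $v\ge-1$ leaves the solution unchanged, so the same choice can be repeated forever.

The original rules therefore need restrictions on both $\eta$ and $t$. With these restrictions, the proof of Theorem 5 applies to them too.

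**Proposition 9.** *Assume (A1)–(A4), let $L_0>0$ bound $\|g_y\|$ on $S_0$, and suppose that*

$$\eta\le\frac{(1-\rho)r^3\varepsilon\delta^2}{24RL_0}. \tag{11}$$

*Under the original rules, whenever Step 7(b) is reached with $f_y>f_x+mv$, the search can return a point whose cut satisfies $\ell(d)\ge\rho v-6\eta$. If it always does so, the conclusion of Theorem 5 holds.*

*Proof.* Under the original rules, Lemma 1 keeps its proof, except that the last inequality in (i) becomes $-v\le\|g_x\|\|d\|+2\eta$. In particular, $v\le0$ and (10) holds.

Put $w=\rho v-2\eta$ and $\psi(t)=f(x+td)-f(x)-tw$. If $z=x+td$ passes the slope test $g_z^Td\ge w$ and $\psi(t)\ge0$, then (1) and (3) give

$$\ell(d)=\min\{g_z^Td,\ (1-t)g_z^Td+f_z-f_x-2\eta\}\ge w-4\eta=\rho v-6\eta.$$

The inequality $f_y>f_x+mv$ implies $\psi(1)>0$, so $t=1$ is suitable if it passes the slope test. Otherwise let $s$ be the last zero of $\psi$ in $[0,1)$. The Lipschitz function $\psi$ is positive on $(s,1]$, so $\psi'(\tau)>0$ for some $\tau\in(s,1)$. By (A2), every $t$ slightly larger than $\tau$ is suitable.

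It remains to check the other facts used in Theorem 5. We have $F=f_x\ge-\eta$, and the centers lie in $S_0$. If $\|d\|>\theta$, then (10) and (11) give

$$-v\ge\kappa\theta\ge\frac{r^3\varepsilon\delta^2}{2RL_0}\ge\frac{12\eta}{1-\rho}.$$

Hence $2\eta\le-v/2$, so $-v\le2\|g_x\|\|d\|$ and $\|d\|\le2u\|g_x\|$, which is (9). If $\|d\|\le\theta$, then (9) holds because $\|g_x\|>\delta$ gives $\theta<r\varepsilon$. Finally, a cut inserted at Step 7(b) during a null step satisfies

$$\ell(d)\ge\rho v-6\eta\ge\tfrac12(1+\rho)v.$$

This is (8) with $(1+\rho)/2<1$ in place of $\rho$, and the proof of Theorem 5 applies. □

## 5. Conclusions

The termination theorem of [4] fails as printed. Once three rules are corrected and the gap exit is declined, its conclusion holds under (A2)–(A4) for all positive tolerances and every error bound. The proof has three parts: serious steps have finite total length, repeated resets make the bundle local, and null steps cannot accumulate. The same argument proves termination of the original rules under the restrictions of Proposition 9.
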